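\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\K}{\mathcal K}
\newcommand{\Sour}{\mathcal S}
\title{Secret Sharing Without Extraction: A Proof by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Aggarwal (2026) settled a question of Bosley and Dodis by separating secret
sharing from deterministic extraction. For every $b\ge2$, his perfect
two-out-of-two scheme splits a $b$-bit secret into $(b+1)$-bit shares using a
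class of flat sources on $b+2$ bits, although every extractor has error at
least $1/6$ on some source in the class.

We give a simpler proof of this theorem, with all parameters unchanged. We keep
the construction and replace the analysis of privacy and of extraction. Each
source is the graph of a Boolean function, with some keys deleted. On the full
graph each share is uniform, and the deleted keys ignore the secret; this gives
privacy. A majority vote among three bits shows that any one-bit extractor
agrees, on two thirds of the keys in use, with a function whose two level sets
are sources; this gives the bound $1/6$. The same argument works for every
threshold $2\le t\le n$, for secrets that are long enough in terms of $t$ and
$n$, with a positive error bound depending only on $t$ and $n$.
\end{abstract}

\section{Introduction}
A dealer with uniform random bits can split a secret between two parties so
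that neither learns anything about it. Suppose the dealer knows only that its
random string, the \emph{key}, follows some distribution from a given
\emph{class} of sources. If one fixed function turns each of these sources into
nearly uniform bits, the dealer can apply it and proceed as before. Bosley and
Dodis~\cite{BD07} showed that encryption cannot do without such a function: one
exists whenever a class of sources on $d$ bits supports perfect encryption of
messages sufficiently longer than $\log d$. They raised the corresponding
question for sharing.
\begin{quote}
\emph{Can a long secret be shared between two parties using a class of sources
that has no deterministic extractor?}
\end{quote}

\paragraph{Sharing does not imply extraction.}
Aggarwal~\cite{Agg26} recently showed that it can. His scheme has three kinds
of keys, and he checks privacy by listing the shares that each kind contributes.
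To defeat an extractor, he encodes its values as signs and applies a parity
argument to the signed sums over two complementary sources. He then compares
the difference of these sums with the total size of the two sources. That proof
is already short, and we know of no other. We show that both computations can
be dispensed with.

\subsection{Our results}
Our main contribution is a simpler proof of the following theorem, given in
full in Section~\ref{sec:construction}.

\begin{theorem}[{Main theorem; Aggarwal~\cite[Theorem~1.1]{Agg26}}]\label{thm:main}
Let $b\ge2$. There is a perfectly correct two-out-of-two scheme with $b$-bit
messages and key set $\{0,1\}^{b+2}$ that is perfectly private for a source
class $\Sour_b$, with the following properties.
\begin{enumerate}
\item The shares are $b+1$ bits long.
\item Each source in $\Sour_b$ is uniform on at least $2^b$ and at most
$2^{b+1}$ keys, so its min-entropy is at least $b$.
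\item For all $\ell\ge1$ and $\Ext:\{0,1\}^{b+2}\to\{0,1\}^\ell$, there is
$P\in\Sour_b$ such that $\TV(\Ext(K),U_\ell)\ge1/6$ for $K\sim P$.
\end{enumerate}
Both sharing and reconstruction take $O(1)$ operations in $\F_{2^b}$.
\end{theorem}

\paragraph{Other thresholds.}
Aggarwal also treats $t$-out-of-$n$ sharing for $t=2$ and for $t=n$, by two
further constructions with separate privacy proofs. Our argument covers these
cases together with all the thresholds between them.

\begin{theorem}\label{thm:threshold}
Let $2\le t\le n$. Put $q=n$ if $t=2$, put $q=2$ if $t=n$, and otherwise let
$q\ge n$ be a prime power. Let $R=q^{t-1}$, and suppose that
\begin{equation}\label{eq:length}
 2^b>1+\binom{n-1}{t-1}\bigl(2^{t-1}-1\bigr).
\end{equation}
There is a perfectly correct $t$-out-of-$n$ scheme with $b$-bit messages,
$(b+1)$-bit shares and $(2R-1)2^{(t-1)b}$ keys that is perfectly private for a
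class of flat sources on which every one-bit extractor has error at least
$1/(4R-2)$.
\end{theorem}

For $t=2$ and $t=n$, the message lengths, key counts and error bounds are those
of~\cite[Theorem~1.2]{Agg26}. To our knowledge the cases $2<t<n$ are new. The
proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:threshold}.

\subsection{Technical overview}
A key consists of a pad $u\in\F_{2^b}$ and two bits $s_1,s_2$. Party $j$
receives $s_j$ and the pad, to which a multiple of the secret is added if
$s_j=1$. A key with $s_1=s_2=0$ is \emph{idle}: its shares do not involve the
secret.

\paragraph{Privacy by deletion.}
Let $u$ be uniform, and let $(s_1,s_2)$ be a random XOR sharing of the bit
$f(u)$, where $f$ is any Boolean function. Each $s_j$ is independent of $u$, so
each party sees an ordinary one-time pad. Idle keys must be deleted if the
secret is to be recovered. Deleting them removes the same shares whatever the
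secret is, and so preserves privacy. What remains is the source attached
to~$f$.

\paragraph{Majority defeats every extractor.}
The textbook reason why min-entropy does not allow extraction is that a Boolean
function is constant on its larger level set, and that this set is a source
(see~\cite{CG88}). In our class, the level sets of an extractor need not be
sources. But the level sets of $s_1+s_2+f(u)$ are, for every $f$. There are
three non-idle keys for each pad $u$, and we can choose $f(u)$ so that this
function matches the extractor on at least two of them. The textbook argument
then goes through with probability $2/3$ in place of $1$, and $2/3-1/2=1/6$.

\subsection{Related work}
The construction in Section~\ref{sec:construction} is due to Aggarwal. Up to
notation and the treatment of unused keys, the scheme, its reconstruction rule
and its sources are the two-party case of~\cite[Section~5]{Agg26}, which he
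notes is equivalent to his main construction. The two sources that our vote
selects are also the ones that his parity argument selects. Our contribution is
the analysis. Restoring the idle keys reduces privacy to one bijection, with no
distinction among the three kinds of keys. Approximating the extractor removes
the signed sums, the identities for their difference and for the source sizes,
and the chain of inequalities that combines them. Of the parity argument, only
the fact that two of any three bits are equal remains, followed by one
averaging step.

For one-bit messages, Dodis and Spencer~\cite{DS02} showed that encryption is
possible without extraction, and Dodis, Pietrzak, and Przydatek~\cite{DPP06}
that sharing is possible without encryption. Aggarwal, Chung, Obremski, and
Ribeiro~\cite{ACOR22} proved that leakage-resilient or non-malleable sharing of
long secrets does require extractable randomness, and they raised the question
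for general thresholds. For those thresholds we use the polynomial scheme of
Shamir~\cite{Sha79} in place of XOR sharing.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:model}, we prove
Theorem~\ref{thm:main} in Section~\ref{sec:construction} and
Theorem~\ref{thm:threshold} in Section~\ref{sec:threshold}.

\section{Definitions}\label{sec:model}
We use the model of~\cite{BD07,ACOR22,Agg26}. A \emph{source} is a distribution
$P$ on a finite key set. It is \emph{flat} if it is uniform on its support, and
its min-entropy is $-\log_2\max_kP(k)$. We write $U_\ell$ for the uniform
distribution on $\{0,1\}^\ell$, and $\TV(P,P')=\max_A|P(A)-P'(A)|$ for
statistical distance.

\begin{definition}[Threshold sharing]
A \emph{$t$-out-of-$n$ scheme} gives each party $j\in[n]$ a share
$\Shr_j(m,k)$, a deterministic function of the message $m$ and the key $k$. It
is \emph{perfectly correct} if any $t$ parties can compute $m$ from their
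shares, for all $m$ and $k$. It is \emph{perfectly private} for a class $\Sour$
if, for each $P\in\Sour$ and each set $J$ of fewer than $t$ parties, the
distribution of $(\Shr_j(m,K))_{j\in J}$ with $K\sim P$ is the same for
all~$m$.
\end{definition}

\begin{definition}[Extraction error]
The \emph{error} on $\Sour$ of a function $\Ext$ from keys to $\{0,1\}^\ell$ is
the supremum over $P\in\Sour$ of $\TV(\Ext(K),U_\ell)$, where $K\sim P$.
\end{definition}

\section{The construction}\label{sec:construction}
Messages are elements of $V=\F_{2^b}$. Since $b\ge2$, we can fix
$\alpha\in V\setminus\F_2$. Read a string of $b+2$ bits as a key
$k=(u,s_1,s_2)\in V\times\F_2\times\F_2$, and put
\[
 F(m,k)=(s_1,\;u+s_1m),\qquad G(m,k)=(s_2,\;u+s_2\alpha m).
\]
Call $k$ \emph{idle} if $s_1=s_2=0$, and let $\K$ be the set of non-idle keys.
Given $k\in\K$, the dealer hands out $F(m,k)$ and $G(m,k)$. Given an idle key,
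which no source will produce, the dealer uses $(u,1,1)$ instead.

The class $\Sour_b$ consists of the uniform distributions on the sets
\[
 \Omega_f=\{(u,s_1,s_2)\in\K:\ s_1+s_2=f(u)\},\qquad f:V\to\F_2 .
\]

\subsection{Correctness, privacy, and non-extractability}
\begin{lemma}[Correctness]\label{lem:correct}
For $k\in\K$, the message can be computed from $F(m,k)$ and $G(m,k)$ in $O(1)$
field operations.
\end{lemma}
\begin{proof}
The two field elements add up to $(s_1+s_2\alpha)m$. Divide by
$s_1+s_2\alpha$, which is $1$, $\alpha$ or $1+\alpha$, and so is nonzero.
\end{proof}

\begin{lemma}[Privacy]\label{lem:private}
If $K$ is uniform on $\Omega_f$, then neither the distribution of $F(m,K)$ nor
that of $G(m,K)$ depends on $m$.
\end{lemma}
\begin{proof}
Consider all keys with $s_1+s_2=f(u)$, idle or not. There is exactly one for
each pair $(s_1,u)$, so $F(m,\cdot)$ maps them bijectively onto $\F_2\times V$.
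On idle keys $F$ does not depend on $m$, so deleting them removes the same
values for every $m$. The same holds for $G$, using the pair $(s_2,u)$.
\end{proof}

\begin{lemma}[Non-extractability]\label{lem:noext}
Every function $E:\K\to\F_2$ is constant on at least two thirds of
some~$\Omega_f$.
\end{lemma}
\begin{proof}
Let $f(u)$ be the majority value of $E(k)+s_1+s_2$ over the three keys
$k=(u,s_1,s_2)\in\K$. Then
\[
 E(k)=s_1+s_2+f(u)
\]
holds on at least two thirds of $\K$. It therefore holds on at least two thirds
of $\Omega_f$ or of $\Omega_{f+1}$, as these sets partition $\K$. On each of
them the right-hand side is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formulas for $F$ and $G$ produce $(b+1)$-bit shares in $O(1)$ field
operations. Lemmas~\ref{lem:correct} and~\ref{lem:private} give reconstruction
and privacy. Item~2 holds because $\Omega_f$ has one or two keys for each $u$.
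For item~3, apply Lemma~\ref{lem:noext} to the first output bit of $\Ext$. On
some source this bit takes one value with probability at least $2/3$, against
$1/2$ under $U_\ell$.
\end{proof}

\section{\texorpdfstring{$t$-out-of-$n$}{t-out-of-n} sharing}\label{sec:threshold}
To prove Theorem~\ref{thm:threshold}, we share the bit $f(u)$ with a threshold
scheme instead of by XOR. Let $t,n,q,R,b$ be as in that theorem, and let
$V=\F_{2^b}$.

\subsection{The construction}
We share a bit $c\in\{0,1\}$ as $w(c,a)=(w_1,\dots,w_n)$, using an element $a$
of a set $A$ of size $R$.
\begin{itemize}
\item If $2<t<n$, let $A$ be the set of polynomials over $\F_q$ of degree at
most $t-2$. Fix distinct $y_1,\dots,y_n\in\F_q$, and let
$w_j=cy_j^{t-1}+a(y_j)$.
\item If $2=t<n$, let $A=\mathbb Z/n\mathbb Z$ and $w_j=cj+a$.
\item If $t=n$, let $A=\F_2^{n-1}$ and
$w=(a_1,\dots,a_{n-1},\,c+a_1+\dots+a_{n-1})$.
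\end{itemize}
In each case $w$ has the following two properties. In the first case they
follow from interpolation and from counting roots, and in the other two they
are immediate.
\begin{itemize}
\item[(W1)] For either value of $c$ and uniform $a$, any $t-1$ coordinates of
$w(c,a)$ are jointly uniform.
\item[(W2)] We have $w(0,0)=0$, and for $(c,a)\ne(0,0)$ at most $t-1$
coordinates of $w(c,a)$ are zero.
\end{itemize}

The right-hand side of~\eqref{eq:length} is at least
$1+(t-1)\binom{n-1}{t-1}\ge n$, so we can fix distinct $x_1,\dots,x_n\in V$.
For a set $J$ of $t$ parties and $j\in J$, let
$\lambda_{J,j}=\prod_{i\in J\setminus\{j\}}(x_j-x_i)^{-1}$. Choose
$\gamma_1,\dots,\gamma_n\in V$ such that
\begin{equation}\label{eq:gamma}
 \sum_{j\in S}\lambda_{J,j}\gamma_j\ne0
 \qquad\text{whenever }\emptyset\ne S\subseteq J\subseteq[n]\text{ and }|J|=t.
\end{equation}
This can be done one element at a time. Once $\gamma_1,\dots,\gamma_{j-1}$ are
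fixed, each pair $(J,S)$ with $\max S=j$ forbids one value of $\gamma_j$. That
value is $0$ if $S=\{j\}$, and there are at most
$\binom{n-1}{t-1}(2^{t-1}-1)$ other such pairs. By~\eqref{eq:length}, some
value is allowed.

Consider triples $k=(u,c,a)$, where $u$ is a polynomial over $V$ of degree at
most $t-2$, $c$ is a bit, and $a\in A$. Let $s_j=0$ if $w_j(c,a)=0$ and $s_j=1$
otherwise, and put
\begin{equation}\label{eq:share}
 \Shr_j(m,k)=\bigl(s_j,\;u(x_j)+s_j\gamma_jm\bigr).
\end{equation}
Call a triple \emph{idle} if $(c,a)=(0,0)$. The key set $\K$ now consists of
the $(2R-1)2^{(t-1)b}$ non-idle triples. The sources are the uniform
distributions on the sets $\Omega_f=\{(u,c,a)\in\K:c=f(u)\}$, where $f$ ranges
over all Boolean functions of $u$. These sets are nonempty because $R\ge2$.

\subsection{Correctness, privacy, and non-extractability}
\begin{lemma}[Correctness]\label{lem:correct-t}
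For $k\in\K$, any set $J$ of $t$ parties can compute $m$ from its shares.
\end{lemma}
\begin{proof}
By Lagrange interpolation, $\sum_{j\in J}\lambda_{J,j}u(x_j)$ is the
coefficient of degree $t-1$ in $u$, which is zero. So the shares $(s_j,z_j)$
satisfy
\[
 \sum_{j\in J}\lambda_{J,j}z_j=\Bigl(\sum_{j\in S}\lambda_{J,j}\gamma_j\Bigr)m,
 \qquad S=\{j\in J:s_j=1\}.
\]
The set $S$ is nonempty by (W2). By~\eqref{eq:gamma}, the parties can divide to
obtain $m$.
\end{proof}

\begin{lemma}[Privacy]\label{lem:private-t}
If $K$ is uniform on $\Omega_f$ and $|J|<t$, then the distribution of the view
$(\Shr_j(m,K))_{j\in J}$ does not depend on $m$.
\end{lemma}
\begin{proof}
We may assume $|J|=t-1$. First apply~\eqref{eq:share} to a uniform triple
$(u,f(u),a)$, idle or not. By (W1), $(s_j)_{j\in J}$ is independent of $u$, and
by interpolation $(u(x_j))_{j\in J}$ is uniform on $V^J$. The latter vector is
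thus a one-time pad, and the multiset of views over all these triples does not
depend on $m$. An idle triple has every $s_j=0$ by (W2), so deleting the idle
triples removes the same views for every $m$.
\end{proof}

\begin{lemma}[Non-extractability]\label{lem:noext-t}
Every function $E:\K\to\F_2$ is constant on a fraction at least $R/(2R-1)$ of
some $\Omega_f$.
\end{lemma}
\begin{proof}
Let $f(u)$ be the majority value of $E(k)+c\in\F_2$ over the $2R-1$ keys
$k=(u,c,a)$. Then $E(k)=c+f(u)$ on a fraction at least $R/(2R-1)$ of $\K$, and
hence of one of its two parts $\Omega_f$ and $\Omega_{f+1}$. On each part,
$c+f(u)$ is constant.
\end{proof}

Since $R/(2R-1)-1/2=1/(4R-2)$, Theorem~\ref{thm:threshold} follows from
Lemmas~\ref{lem:correct-t}--\ref{lem:noext-t}.

\end{document}
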